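# How Much Does Degree Help? Tight Bounds for Greedy Online Contention Resolution on Transversal Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy online contention resolution schemes (OCRSs) round a fractional solution online, and their guarantees hold against an almighty adversary. Livanos showed that their optimal selectability for a single item is $1/e$, and stated that it rises to $1-1/e$ on transversal matroids in which every element has at least three neighbours. We show that this last statement is false. For every fixed $d$, the best selectability that minimum degree $d$ guarantees is exactly $1/e$.

We then determine how much degree is needed. For minimum degree $d$ and rank $r\ge d$, the optimal selectability against an almighty adversary is $\gamma(d/r)-o(1)$ as $r\to\infty$, uniformly in $d$, for an explicit function $\gamma$ that increases from $1/e$ to $1$. The upper bound $\gamma(d/r)$ holds for all $d\le r$ and all OCRSs, and a greedy OCRS matches it asymptotically. The value $1-1/e$ is reached at $d/r\approx0.292$. We also find the optimal selectability, as $d\to\infty$, when the rank is arbitrary and the neighbourhood of every vertex has fractional mass at most $L$. There the threshold for $1-1/e$ is $d/L=1-e^{-1/e}$.

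## 1 Introduction

Transversal matroids describe markets in which every agent can be served by one of several resources. When agents appear at random and must be accepted or rejected on arrival, one expects flexible agents to be easier to serve. If each agent accepts only one resource, the market splits into single-item problems. If each agent accepts all resources, it is a uniform matroid, and in a large market almost everyone can be served. This paper finds the worst-case trade-off between these extremes when the arrival order is chosen by the strongest adversary.

### 1.1 Greedy OCRSs and minimum degree

An online contention resolution scheme, introduced by Feldman, Svensson and Zenklusen [6], is given a point $x$ of the matroid polytope. Each element $u$ is active independently with probability $x_u$. The scheme must select an independent set of active elements online, and its *selectability* is the smallest probability with which an active element is selected. A *greedy* OCRS commits to a down-closed family of independent sets and accepts whatever keeps it in that family. Its guarantee survives an *almighty* adversary, who sees the active set and the random bits before fixing the order. This property is used, for instance, in delegated search [3].

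Every matroid has a $1/4$-selectable greedy OCRS [6], and Livanos [12] proved that $1/e$ is optimal for a single item. Theorem 1.4 of [12] (arXiv version) makes two further assertions about a transversal matroid with graph $G=(U\cup V,E)$ and ground set $U$. The first is that $1/e$ is attainable. The second is that $1-1/e$ is attainable if $|N(u)|\ge3$ for all $u\in U$.

The argument for both uses the inequality $\sum_{u\in N(v)}x_u\le1$ for $v\in V$. This does not follow from membership in the matroid polytope: in a complete bipartite graph the sum can be $|V|$. The first assertion is nevertheless true, and Corollary 3.2 gives a short proof. The second is not.

### 1.2 Our contributions

Throughout, *minimum degree* means $\min_{u\in U}|N(u)|$. We make three contributions.

- We show that no fixed minimum degree guarantees selectability above $1/e$ against an almighty adversary (Corollary 1.3).
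- We determine the optimal selectability for minimum degree $d$ and rank $r$, up to an error that vanishes as $r\to\infty$ (Theorems 1.1 and 1.2).
- We determine it, up to an error that vanishes as $d\to\infty$, when the rank is arbitrary and $\sum_{u\in N(v)}x_u\le L$ for all $v$ (Theorem 1.4).

Let $\lambda^*\approx0.857$ be the positive root of $e^\lambda=1+\lambda/(1-1/e)$, and set
$$
\rho=\frac1{1-e^{-\lambda^*}}\approx1.738,\qquad \delta_0=1-(1-\lambda^*)e^{\lambda^*}\approx0.662 .
$$
Define
$$
\gamma(\delta)=\begin{cases}
\dfrac{(1-\delta)/e+\rho\delta}{1-\delta+\rho\delta} & \text{if } 0\le\delta\le\delta_0,\\[2mm]
\text{the root } c\in[0,1]\text{ of }(1-c)e^c=1-\delta & \text{if } \delta_0\le\delta\le1.
\end{cases}
$$
This function is continuous and strictly increasing, with $\gamma(0)=1/e$ and $\gamma(1)=1$. For $d\ge2$, write $\varepsilon_d=20(\ln d/d)^{1/3}$. Our first theorem is proved in Section 3.

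**Theorem 1.1.** Let $2\le d\le r$. Every transversal matroid of rank at most $r$ and minimum degree at least $d$ has a greedy OCRS with selectability at least $\max\{1/e,\ \gamma(d/r)-\varepsilon_d\}$.

The matching impossibility result is proved in Section 4. It is not asymptotic, and it is not restricted to greedy schemes.

**Theorem 1.2.** Let $1\le d\le r$ and $\varepsilon>0$. There is a transversal matroid of rank $r$ and minimum degree $d$ for which no OCRS is $(\gamma(d/r)+\varepsilon)$-selectable against an almighty adversary.

For example, $\gamma(3/11)<0.62$, so the bound $1-1/e$ for degree three already fails in rank $11$. More generally, let $c^*(d,r)$ be the supremum of the selectabilities that can be guaranteed against an almighty adversary on all transversal matroids of rank at most $r$ and minimum degree at least $d$.

**Corollary 1.3.** For every fixed $d$, we have $\inf_{r\ge d}c^*(d,r)=1/e$. Uniformly over $1\le d\le r$, with $r\ge2$,
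$$
0\le\gamma(d/r)-c^*(d,r)\le O\big((\log r/r)^{1/4}\big).
$$
If $r\to\infty$ and $d/r\to\delta$, then the limit of $c^*(d,r)$ is at least $1-1/e$ if and only if $\delta\ge\frac{e-2}{e-2+\rho}\approx0.292$. All of this also holds if only greedy OCRSs are allowed.

In a sparse market, $d/r$ is tiny and a local parameter is more informative. The *load* of $x$ is $\max_{v\in V}\sum_{u\in N(v)}x_u$. The argument in [12] treats the load as if it were at most $1$. Put
$$
\varphi(\lambda)=\lambda-1+e^{-\lambda},
$$
and for $0<\delta\le1$ define
$$
\beta(\delta)=\min_{p\ge0}\Lambda_\delta(p),\qquad
\Lambda_\delta(p)=\max_{0\le\lambda\le1}\max\Big\{(\lambda+p\delta)e^{-\lambda},\ \lambda+p\big(\delta e^{-\lambda}-\varphi(\lambda)\big)\Big\}.
$$
The following theorem, proved in Section 5, places no restriction on the rank.

**Theorem 1.4.** Let $2\le d\le L$ be integers.

1. For every transversal matroid of minimum degree at least $d$ and every point $x$ of its polytope with load at most $L$, some greedy OCRS is $(\beta(d/L)-\varepsilon_d)$-selectable at $x$.
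2. For every $\varepsilon>0$, there is such a matroid and such a point at which no OCRS is $(\beta(d/L)+\varepsilon)$-selectable against an almighty adversary.

Moreover, $\beta(\delta)\ge1-1/e$ if and only if $\delta\ge1-e^{-1/e}\approx0.308$.

Both curves come from one local trade-off. A vertex can run a single-item scheme, or it can admit several elements and send all but one to unused vertices. Our scheme mixes these behaviours. For the upper bounds we put prices on the vertices and show that, at any prices, nothing an online algorithm can do at a vertex beats the better of the two.

The error $\varepsilon_d$ is useful only for large $d$, and we do not determine $c^*(d,r)$ exactly for small parameters. We also do not settle whether $1/e$ is attainable on all matroids.

### 1.3 Related work

The closest work is [12]. Our exclusive mode (Section 3) is the single-item scheme that [12] attributes to Vondrák, with an extra thinning parameter. Our hard instances contain many copies of the single-item hard instance of [12].

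Alon et al. [2] showed that large girth does not improve the prophet inequality ratio $1/2$. They embed many single-item instances in a graphic matroid that has few units of rank to spare, and the first part of Corollary 1.3 rests on the same idea. Husić, Koh, Loho and Végh [9] bound the offline correlation gap in terms of rank and girth. Their upper-bound example, like the matroid in Theorem 1.2, is a union of a partition matroid and a uniform matroid. Neither work determines selectability against an almighty adversary.

For $k$-uniform matroids, Dinev and Weinberg [4] proved that the optimal selectability against an almighty adversary is $1-\Theta(\sqrt{\log k/k})$. It is attained by thinning and accepting greedily [8]. This covers the endpoint $d=r$ with a better error term than ours. Gupta, Hu, Kehne and Levin [7] prove an upper bound of $1/4$ against an almighty adversary for a single item under pairwise independence. Like these impossibility results, ours fixes the random bits and studies the elements that are accepted in every order.

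The adversary and the per-element requirement both matter. Selectability $1/2$ is attainable on all matroids when the order is fixed and known [11]. For expected total value, Abdi, Banihashem, Hajiaghayi and Mittal [1] recently obtained $1/2$ against an almighty adversary.

### 1.4 Roadmap

Section 2 fixes definitions. Section 3 presents the scheme and Section 4 proves that it is asymptotically optimal. Section 5 treats bounded load. Proofs omitted from these sections are in Appendix A.

## 2 Preliminaries

A bipartite graph $G=(U\cup V,E)$ defines a transversal matroid on $U$, in which a set is independent if some matching covers it. We call the members of $U$ *elements* and the members of $V$ *vertices*. Every element is assumed to have a neighbour.

A point $x$ lies in the matroid polytope $\mathcal P$ if and only if $x\in[0,1]^U$ and there is a nonnegative $y$, supported on $E$, with
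$$
\sum_v y_{uv}=x_u\quad(u\in U),\qquad \sum_u y_{uv}\le1\quad(v\in V).
$$
We write $x(S)=\sum_{u\in S}x_u$. The *active set* $R$ contains each $u$ independently with probability $x_u$.

**Definition 2.1 (OCRS [6, 4]).** An OCRS learns, one element at a time, whether that element is active. It decides irrevocably whether to select it, and it must select an independent subset of $R$. It is *$c$-selectable at $x$ against an almighty adversary* if every $u$ is selected with probability at least $cx_u$, however the order is chosen as a function of $R$ and the random bits.

The order may be chosen to harm a particular element. So the definition says that, with probability at least $cx_u$, the element $u$ is active and is selected in every order.

**Definition 2.2 (Greedy OCRS [6]).** A greedy OCRS draws a down-closed family $\mathcal F$ of independent sets, independently of $R$. It selects an active element whenever the selected set stays in $\mathcal F$. It is *$c$-selectable at $x$* if, for every $z\in U$,
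$$
\Pr\big[I+z\in\mathcal F\text{ for all }I\subseteq R\text{ with }I\in\mathcal F\big]\ge c .
$$

Such a scheme is also $c$-selectable in the sense of Definition 2.1. We omit "at $x$" when the guarantee holds on all of $\mathcal P$.

If $N$ is Poisson with mean $\lambda$, then $\varphi(\lambda)=\mathbb E(N-1)^+$. The function $\varphi$ is convex, and the equation defining $\lambda^*$ says that its tangent at $\lambda^*$ passes through $(1/e,0)$. Define
$$
h(c)=\begin{cases}(c-1/e)/\rho & \text{if } 1/e\le c\le\lambda^*,\\ \varphi(c)& \text{if } \lambda^*\le c\le1.\end{cases}
$$

**Lemma 2.3.** Let $\delta\in[0,1]$ and $c=\gamma(\delta)$.

1. $(1-\delta)h(c)=\delta(1-c)$ and $h(c)\le c$.
2. For $p=1/\varphi'(\max\{c,\lambda^*\})$, we have $1\le p\le\rho<2$ and
$$
\max\Big\{1/e,\ \max_{0\le\lambda\le1}\big(\lambda-p\varphi(\lambda)\big)\Big\}\le c-p\,h(c).
$$
3. $c\le1/e+2\delta$.

## 3 A greedy OCRS for large minimum degree

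This section proves Theorem 1.1. Fix $x\in\mathcal P$ and a corresponding $y$.

### 3.1 Three modes for a vertex

Each element $u$ independently draws a *home* $v$ with probability $y_{uv}/x_u$, and a uniform label $\xi_u\in[0,1]$. Its *clock* is
$$
T_u=-\frac{\ln(1-y_{uv}\xi_u)}{y_{uv}}\ \ge\ \xi_u .
$$
If $x_u=0$, its home is an arbitrary fixed neighbour and $T_u=\xi_u$. The clock is chosen so that
$$
\Pr[u\in R,\ u\text{ has home }v,\ T_u\le t]=1-e^{-y_{uv}t}\qquad(0\le t\le1).\tag{1}
$$

Each vertex $v$ independently draws a *mode* from a finitely supported distribution $\mathcal D_v$. A mode consists of a type and a number $\lambda\in[0,1]$. It decides which elements with home $v$ are *admitted*, and it has three parameters.

| Mode | Admitted if | $\sigma$ | $\omega$ | $s$ |
|---|---|---|---|---|
| Exclusive$(\lambda)$ | $T_u\le\lambda$ | $\lambda e^{-\lambda}$ | $0$ | $e^{-\lambda}$ |
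| Shared$(\lambda)$ | $\xi_u\le\lambda$ | $\lambda$ | $\varphi(\lambda)$ | $e^{-\lambda}$ |
| Open$(\lambda)$ | $\xi_u\le\lambda$ | $\lambda$ | $\lambda$ | $1$ |

Write $\sigma_v,\omega_v,s_v$ for the expectations of these parameters under $\mathcal D_v$.

Let $S\subseteq U$. If $v$ is exclusive or shared with parameter $\lambda$, its *holder* in $S$ is the element with the smallest clock among those of $S$ with home $v$ and clock at most $\lambda$, if there is one. Ties are broken by a fixed order. An open vertex has no holder.

Let $\operatorname{Fr}(S)$ be the set of *free* vertices, those without a holder. An element of $S$ *overflows* if it is admitted, its home is not exclusive, and it is not the holder of its home. Let $O(S)$ be the set of overflowing elements. Then
$$
S\subseteq S'\quad\Longrightarrow\quad O(S)\subseteq O(S')\ \text{ and }\ \operatorname{Fr}(S)\supseteq\operatorname{Fr}(S').\tag{2}
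$$

Finally, call $z$ *clear* if it is admitted and, when its home is exclusive, no other active admitted element has the same home.

**Lemma 3.1.** For every element $u$ and vertex $v$:

1. given that its home is $v$, the element $u$ is clear with probability at least $\sigma_v$;
2. $\Pr[u\in O(R)\text{ and }u\text{ has home }v]\le y_{uv}\,\omega_v$;
3. $\Pr[v\in\operatorname{Fr}(R)]\ge s_v$.

*Proof.* Condition on the mode of $v$ and put $b=y_{uv}$. Expressions at $b=0$ are read as limits.

For part 1, only the exclusive mode needs a calculation. By (1), the probability is at least
$$
\frac{1-e^{-\lambda b}}b\,e^{-\lambda(1-b)}=e^{-\lambda}\,\frac{e^{\lambda b}-1}b\ge\lambda e^{-\lambda}.
$$

For part 2, only the shared mode needs a calculation. The element $u$ is active and admitted with home $v$ with probability $\lambda b$. It is the holder of $v$ in $R$ with probability
$$
\int_0^\lambda b\,e^{-t\sum_{u'}y_{u'v}}\,dt\ge b(1-e^{-\lambda}).
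$$
The difference is at most $b\varphi(\lambda)$.

For part 3, a vertex that is not open is free with probability $e^{-\lambda\sum_{u'}y_{u'v}}\ge e^{-\lambda}$. ∎

**Corollary 3.2.** Every transversal matroid without loops has a $1/e$-selectable greedy OCRS.

*Proof.* Give every vertex the mode Exclusive$(1)$. Let $\mathcal F$ consist of the sets of admitted elements with distinct homes. These sets are independent, and a clear element can be added to every member of $\mathcal F$ contained in $R$. Apply Lemma 3.1(1). ∎

### 3.2 Placing the overflow

Suppose that the minimum degree is at least $d\ge2$. Fix a set $N'(u)\subseteq N(u)$ of exactly $d$ *backups* for each $u$, and put
$$
\Gamma(v)=\{u:v\in N'(u)\},\qquad \operatorname{in}(v)=\sum_{u\in\Gamma(v)}\sum_w y_{uw}\,\omega_w,\qquad \eta=\frac{\varepsilon_d}2=10\Big(\frac{\ln d}d\Big)^{1/3}.
$$

**Proposition 3.3.** Let $c\in[0,1]$, and suppose that every vertex satisfies
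$$
\sigma_v\ge c,\qquad x(\Gamma(v))\le d/\eta,\qquad \operatorname{in}(v)\le d\,s_v .
$$
Then some greedy OCRS is $(c-\varepsilon_d)$-selectable at $x$.

We may assume that $\eta<1$. Note that then $\eta d\ge\eta^2d\ge\eta^3d=1000\ln d$.

First we create some slack. Modify each $\mathcal D_v$ so that, with probability $\eta$, the vertex uses Open$(0)$ instead. This multiplies $\sigma_v$ and $\omega_v$ by $1-\eta$, and replaces $s_v$ by $(1-\eta)s_v+\eta$. In the rest of this subsection all symbols refer to the modified distributions, so that
$$
\sigma_v\ge(1-\eta)c,\qquad s_v\ge\eta,\qquad \operatorname{in}(v)\le d(s_v-\eta).\tag{3}
$$

Let $\mathcal F$ be the family of sets $S$ with the following properties.

- **(F1)** All elements of $S$ are admitted, and no two share an exclusive home.
- **(F2)** Every $u\in O(S)$ satisfies $\sum_{v\in N'(u)\cap\operatorname{Fr}(S)}1/s_v\ge(1-\eta/2)d$.
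- **(F3)** Every $v\in V$ satisfies $|O(S)\cap\Gamma(v)|\le(1-\eta/2)d\,s_v$.

**Lemma 3.4.** $\mathcal F$ is a down-closed family of independent sets.

*Proof.* It is down-closed by (2). Let $S\in\mathcal F$. By (F1), each element of $S$ is a holder or overflows. Match the holders to their homes.

Let each $u\in O(S)$ send the amount $1/((1-\eta/2)ds_v)$ to each free backup $v$. Every such element sends at least $1$ by (F2), and every vertex receives at most $1$ by (F3). So Hall's condition holds, and $O(S)$ can be matched into $\operatorname{Fr}(S)$. ∎

In a large graph, $R$ may well violate (F2) or (F3) somewhere. The next lemma shows that a violation at any given place is unlikely.

**Lemma 3.5.** Under (3) and the assumption $x(\Gamma(v))\le d/\eta$ for all $v$, each of the following events has probability at most $d^{-3}$:

1. for a given $u\in U$ and a given $W\subseteq V$ with $|W|\le2$, the event $\sum_{v\in(N'(u)\setminus W)\cap\operatorname{Fr}(R)}1/s_v<(1-\eta/2)d$;
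2. for a given $v\in V$, the event $|O(R)\cap\Gamma(v)|>ds_v-3\eta d/4$.

*Proof of Proposition 3.3.* Fix $z\in U$, condition on its home $v_0$, and put $R^+=R\cup\{z\}$. Let $H$ be the set of elements of $R^+$ with home $v_0$, so that $\mathbb E|H|\le2$. Consider three bad events.

- **(B1)** Some $u\in H\cup(R^+\cap\Gamma(v_0))$ has $\sum_{v\in N'(u)\cap\operatorname{Fr}(R^+)}1/s_v<(1-\eta/2)d$.
- **(B2)** For some $u\in H$ and $v\in N'(u)$, we have $|(O(R^+)\setminus H)\cap\Gamma(v)|>ds_v-3\eta d/4$.
- **(B3)** $|H|>\eta d/4$.

To bound (B1), fix $u$ and condition on $u\in R^+$ with home $w$. A vertex outside $\{v_0,w\}$ is free in $R^+$ exactly when it is free in $R\setminus\{u,z\}$. The latter event is independent of the conditioning, and by (2) it is implied by being free in $R$. So Lemma 3.5(1), with $W=\{v_0,w\}$, bounds the conditional probability of failure at $u$ by $d^{-3}$. The expected number of candidates $u$ is at most $2+d/\eta$.

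For (B2), condition on $u\in H$. Then $O(R^+)\setminus H\subseteq O(R\setminus\{u,z\})$, and Lemma 3.5(2) applies in the same way. The expected number of pairs $(u,v)$ is at most $2d$.

Using Markov's inequality for (B3), the probability of any bad event is at most
$$
\frac{2+d/\eta}{d^3}+\frac{2d}{d^3}+\frac8{\eta d}\le\frac{10}{\eta d}\le\eta .
$$

Now suppose that $z$ is clear and no bad event occurs. Let $I\subseteq R$ belong to $\mathcal F$. We check that $I+z\in\mathcal F$. Property (F1) holds because $z$ is clear. Adding $z$ can change whether a vertex is free only at $v_0$, and can create overflow only in $H$.

Property (F2) is therefore inherited from $I$ for every $u\notin H\cup\Gamma(v_0)$. For the other elements it follows from (2), since (B1) does not occur.

Property (F3) is inherited from $I$ at every vertex that is not a backup of an element of $H$. At any other vertex, since (B2) and (B3) do not occur,
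$$
|O(I+z)\cap\Gamma(v)|\le\frac{\eta d}4+ds_v-\frac{3\eta d}4\le(1-\eta/2)ds_v .
$$

By Lemma 3.1(1) and (3), the selectability is at least $(1-\eta)c-\eta\ge c-\varepsilon_d$. ∎

### 3.3 Choosing the modes

*Proof of Theorem 1.1.* Corollary 3.2 gives $1/e$. Put $\delta=d/r$ and $c=\gamma(\delta)$. If $\delta<\eta$, then $1/e\ge c-\varepsilon_d$ by Lemma 2.3(3). So assume that $\delta\ge\eta$.

We may also assume that $|V|\le r$. Indeed, by König's theorem, $G$ has a vertex cover $U_0\cup V_0$ of size at most $r$, with $U_0\subseteq U$ and $V_0\subseteq V$, such that $U_0$ can be matched into $V\setminus V_0$. All neighbours of $U\setminus U_0$ lie in $V_0$. We can therefore always accept the elements of $U_0$, and work with the graph on $(U\setminus U_0)\cup V_0$, in which the remaining elements keep their degrees. In particular, $x(\Gamma(v))\le r\le d/\eta$.

Write $h=h(c)$. There is a distribution over modes with expected parameters $\sigma=c$ and $\omega=h$. If $c\ge\lambda^*$, use Shared$(c)$. Otherwise use Shared$(\lambda^*)$ with probability $(c-1/e)/(\lambda^*-1/e)$, and Exclusive$(1)$ with the remaining probability.

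Let vertex $v$ use Open$(c)$ with a probability $q_v$ to be chosen, and this distribution otherwise. Then
$$
\sigma_v=c,\qquad \omega_v=h+(c-h)q_v,\qquad s_v\ge q_v .
$$
It suffices to find $q\in[0,1]^V$ with $\operatorname{in}(v)=dq_v$ for all $v$.

Let $Q=\{q\in[0,1]^V:\sum_vq_v\le d\}$, and define the affine map $\Phi$ by $\Phi(q)_v=\operatorname{in}(v)/d$. Lemma 2.3(1) gives $rh=d(1-c+h)$. Hence, for $q\in Q$,
$$
\sum_{u,w}y_{uw}\,\omega_w\le\sum_w\omega_w\le rh+(c-h)d=d .
$$
This shows that $\operatorname{in}(v)\le d$ for every $v$. Since each element has exactly $d$ backups, it also shows that $\sum_v\operatorname{in}(v)\le d^2$. Thus $\Phi$ maps the compact convex set $Q$ into itself, and so has a fixed point. Proposition 3.3 completes the proof. ∎

## 4 $\gamma(d/r)$ is tight

This section proves Theorem 1.2. We first analyse an arbitrary online algorithm on one block of identical elements, and then combine the blocks using prices.

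### 4.1 One block

Consider a deterministic algorithm that has already seen some fixed sequence of active elements. Let $B$ be a block of $m\ge2$ unseen elements. Let $B'\subseteq B$ consist of those that would be accepted if they arrived next and were active.

For $S\subseteq B'$, consider all ways of continuing with a sequence of distinct elements of $S$, each of them active.

- An element $u\in S$ is *safe in $S$* if it is accepted after every such sequence that avoids $u$. Let $\operatorname{safe}(S)$ be the number of safe elements.
- Let $\alpha(S)$ be the largest number of elements accepted from such a sequence.

For $a,\pi,p\ge0$, put $\operatorname{cost}(0)=0$ and $\operatorname{cost}(k)=\pi+p(k-1)$ for $k\ge1$. Define
$$
\operatorname{Val}(a,\pi,p)=\max_{0\le\lambda\le1}\Big[\max\big\{a\lambda e^{-\lambda},\ a\lambda-p\varphi(\lambda)\big\}-\pi(1-e^{-\lambda})\Big].
$$
The two terms of the inner maximum correspond to the exclusive and shared modes.

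**Lemma 4.1.** Let $\pi\le p$, and let $S$ contain each element of $B'$ independently with probability $1/m$. Then
$$
\mathbb E\big[a\cdot\operatorname{safe}(S)-\operatorname{cost}(\alpha(S))\big]\le\operatorname{Val}(a,\pi,p)+\frac{a+2p}m .
$$

*Proof.* Put $n=|B'|$ and $N=|S|$. If $n=0$, the left side is $0$ and $\operatorname{Val}\ge0$, so assume that $n\ge1$.

For $1\le k\le n$, take a uniform $k$-subset $S_k$ of $B'$ and a uniform $u\in S_k$. Let $\theta_k$ be the probability that $u$ is safe in $S_k$, and let $\alpha_k=\mathbb E\,\alpha(S_k)$. By the definition of $B'$, we have $\theta_1=\alpha_1=1$. Deleting another element keeps $u$ safe, so $\theta_1\ge\theta_2\ge\dots\ge\theta_n\ge0$.

If $u$ is safe in $S_k$, it can be appended to an optimal sequence for $S_k-u$. Therefore $\alpha_k\ge\alpha_{k-1}+\theta_k$, and
$$
\alpha_k-1\ge\theta_2+\dots+\theta_k .
$$
We also have $\alpha(S)\ge1$ whenever $S\ne\emptyset$, and $\mathbb E\operatorname{safe}(S)=\sum_kk\Pr[N=k]\theta_k$. The expectation in the lemma is thus at most
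$$
a\Pr[N=1]-\pi\Pr[N\ge1]+\sum_{k=2}^n\theta_kD_k,\qquad D_k=ak\Pr[N=k]-p\Pr[N\ge k].\tag{4}
$$

The ratio $\Pr[N=k+1]/\Pr[N=k]=\frac{n-k}{(k+1)(m-1)}$ decreases in $k$. Hence $\Pr[N\ge k]/\Pr[N=k]$ is nonincreasing in $k$. It follows that once $D_k$ is nonnegative, it stays nonnegative.

If all $D_k$ are negative, the sum in (4) is at most $0$. Otherwise let $k_0\ge2$ be the first index with $D_{k_0}\ge0$. Since $\theta_k$ is nonincreasing, $\theta_kD_k\le\theta_{k_0}D_k$ for every $k\ge2$. In both cases,
$$
\sum_{k=2}^n\theta_kD_k\le\max\Big\{0,\ \sum_{k=2}^nD_k\Big\}=\max\Big\{0,\ a\big(\mathbb EN-\Pr[N=1]\big)-p\,\mathbb E(N-1)^+\Big\}.
$$
So (4) is at most
$$
\max\big\{a\Pr[N=1],\ a\,\mathbb EN-p\,\mathbb E(N-1)^+\big\}-\pi\Pr[N\ge1].
$$

Let $\lambda=n/m\le1$. Then $\mathbb EN=\lambda$ and $\mathbb E(N-1)^+=\lambda-1+\Pr[N=0]$. By Le Cam's inequality [10], the total variation distance between $N$ and a Poisson variable of mean $\lambda$ is at most $n/m^2\le1/m$. Substituting the Poisson values of $\Pr[N=0]$ and $\Pr[N=1]$ proves the lemma. ∎

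### 4.2 Prices

A *block instance* has a set $V'\subseteq V$ and a partition of $U$ into blocks $B_v$, one for each $v\in V'$. Each block has $m$ elements, all adjacent to $v$, and $x_u=1/m$ for every $u$. Assigning each block to its own vertex shows that $x\in\mathcal P$.

**Lemma 4.2.** Take a block instance with prices $\pi_v\ge0$ for $v\in V$. For $v\in V'$, take a weight $a_v\ge0$ and a number $p_v\ge\pi_v$ such that every neighbour of $B_v$ other than $v$ has price at least $p_v$. If some OCRS is $c$-selectable at $x$ against an almighty adversary, then
$$
c\sum_{v\in V'}a_v\le\sum_{v\in V}\pi_v+\sum_{v\in V'}\Big(\operatorname{Val}(a_v,\pi_v,p_v)+\frac{a_v+2p_v}m\Big).
$$

*Proof.* Let $\operatorname{cost}_v$ be the cost function with parameters $\pi_v$ and $p_v$. In any matching, $k$ elements of $B_v$ occupy vertices of total price at least $\operatorname{cost}_v(k)$. Thus every independent set $I$ satisfies
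$$
\sum_{v\in V'}\operatorname{cost}_v(|I\cap B_v|)\le\sum_{v\in V}\pi_v .\tag{5}
$$

Fix the random bits of the OCRS. We build an order by visiting the blocks one at a time. On reaching $B_v$, define $B_v'$, $\operatorname{safe}_v$ and $\alpha_v$ as in Section 4.1, relative to the sequence presented so far. Put $S_v=R\cap B_v'$, and present a sequence from $S_v$ on which $\alpha_v(S_v)$ elements are accepted. All remaining elements, active or not, are postponed until every block has been visited.

The sequence presented before $B_v$ depends only on the earlier blocks, so Lemma 4.1 applies to $S_v$ conditionally on that sequence. The accepted set is always independent, so (5) gives $\sum_v\operatorname{cost}_v(\alpha_v(S_v))\le\sum_v\pi_v$. Hence $\mathbb E\sum_va_v\operatorname{safe}_v(S_v)$ is at most the right side of the claimed inequality. This remains true after averaging over the random bits.

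An active element of $B_v$ that is selected in every order must lie in $B_v'$ and be safe in $S_v$. This is because each sequence in those two definitions extends to a full order. By $c$-selectability, the expected number of such elements is at least $c\,x(B_v)=c$. So $\mathbb E\operatorname{safe}_v(S_v)\ge c$ for every $v\in V'$. ∎

### 4.3 The hard instance

*Proof of Theorem 1.2.* Let $V'=V$ have $r$ vertices, and fix a *pool* $V_0\subseteq V$ of size $d$. Give each element of $B_v$ the neighbourhood $V_0\cup\{v\}$. The rank is $r$ and the minimum degree is $d$.

Put $c_0=\gamma(d/r)$, and take $p$ from Lemma 2.3(2). Set $p_v=p$ for all $v$, and
$$
(a_v,\pi_v)=\begin{cases}(p,p)&\text{if } v\in V_0,\\(1,0)&\text{if } v\notin V_0.\end{cases}
$$
We have $\operatorname{Val}(p,p,p)=0$, because $\lambda e^{-\lambda}\le1-e^{-\lambda}$ and $\lambda-\varphi(\lambda)=1-e^{-\lambda}$. By Lemma 2.3(2), $\operatorname{Val}(1,0,p)\le c_0-ph(c_0)$. Also $a_v+2p_v\le5a_v$ for every $v$.

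For a $c$-selectable OCRS, Lemma 4.2 therefore gives
$$
\begin{aligned}
\Big(c-\frac5m\Big)(r-d+pd)&\le pd+(r-d)\big(c_0-ph(c_0)\big)\\
&=pd+(r-d)c_0-pd(1-c_0)\\
&=c_0(r-d+pd).
\end{aligned}
$$
The first equality uses Lemma 2.3(1). Thus $c\le\gamma(d/r)+5/m$, and it suffices to take $m>\max\{2,5/\varepsilon\}$. ∎

Any $d$ elements of this matroid are independent. So the bound $\gamma(d/r)$ also applies to the class of all matroids of rank $r$ and girth greater than $d$.

*Proof of Corollary 1.3.* By Corollary 3.2, Theorem 1.2 and Lemma 2.3(3),
$$
1/e\le c^*(d,r)\le\gamma(d/r)\le1/e+2d/r .
$$
This proves the first assertion. It also proves the second when $d\le r^{3/4}(\ln r)^{1/4}$. For larger $d$, use Theorem 1.1 and $\varepsilon_d\le20(\ln r/r)^{1/4}$. The threshold comes from solving $\gamma(\delta)=1-1/e$ on the first branch of $\gamma$. All the lower bounds used here are attained by greedy schemes. ∎

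## 5 Extension to bounded load

We now prove Theorem 1.4. Put $\delta=d/L$. By definition, $\Lambda_\delta(p)$ is the maximum of $\sigma+p(\delta s-\omega)$ over all exclusive and shared modes.

**Lemma 5.1.** Let $0<\delta\le1$.

1. The minimum defining $\beta(\delta)$ is attained, and $\beta(\delta)\le\min\{1,\ 1/e+2\delta\}$.
2. Some finitely supported distribution over exclusive and shared modes has expected parameters with $\sigma\ge\beta(\delta)$ and $\omega\le\delta s$.
3. $\beta(\delta)\ge1-1/e$ if and only if $\delta\ge1-e^{-1/e}$.

*Proof of Theorem 1.4.* The final assertion is Lemma 5.1(3).

For part 1, let $\eta=\varepsilon_d/2$. If $\delta<\eta$, use Corollary 3.2 and Lemma 5.1(1). Otherwise give every vertex the distribution from Lemma 5.1(2). Then
$$
x(\Gamma(v))\le L\le d/\eta,\qquad \operatorname{in}(v)\le L\omega\le L\delta s=ds,
$$
and Proposition 3.3 applies.

For part 2 we stack many pools, each relying on the next. Let $\delta'=(d-1)/(L-1)$, so that $0<\delta'\le\delta$. For an integer $T\ge1$, take layers $V_1,\dots,V_{T+1}$ of sizes
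$$
|V_j|=(L-1)^{T+1-j}(d-1)^{j-1}.
$$
For each $j\le T$, split $V_j$ into groups of size $L-1$ and $V_{j+1}$ into groups of size $d-1$. The two numbers of groups are equal, so we can pair them up.

Let $V'=V_1\cup\dots\cup V_T$. For $v\in V_j$ with $j\le T$, join each element of $B_v$ to $v$ and to the $d-1$ vertices of $V_{j+1}$ paired with the group of $v$. Every element has degree $d$. Every vertex is adjacent to at most $L$ blocks, so the load is at most $L$.

Let $p$ attain the minimum in $\beta(\delta)$. For $v\in V_j$, put
$$
a_v=(\delta')^{-j},\qquad \pi_v=p\delta'a_v,\qquad p_v=pa_v .
$$
For $j\le T$, the number $p_v$ is the price of the vertices in layer $j+1$, and $p_v\ge\pi_v$. The product $|V_j|(\delta')^{-j}$ is the same for all $j$. Divide the inequality of Lemma 4.2 by $T$ times this common value. Since $\operatorname{Val}$ is positively homogeneous, we obtain
$$
c\le p\delta'+\operatorname{Val}(1,p\delta',p)+\frac{p\delta'}T+\frac{1+2p}m .
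$$
The first two terms add up to $\Lambda_{\delta'}(p)$, and $\Lambda_{\delta'}(p)\le\Lambda_\delta(p)=\beta(\delta)$. Taking $T$ and $m$ large completes the proof. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 2.3

The function $e^\lambda-1-\lambda/(1-1/e)$ is convex. It vanishes at $0$, is negative at $\ln2$, and is positive at $1$. So $\lambda^*$ is well defined and lies in $(\ln2,1)$, which gives $1<\rho<2$. Rearranging its defining equation gives $\varphi(\lambda^*)=(\lambda^*-1/e)/\rho$, and $\varphi'(\lambda^*)=1/\rho$.

*Part 1.* The equation $(1-\delta)h(c)=\delta(1-c)$ says that
$$
\delta=\frac{h(c)}{h(c)+1-c}.
$$
The right side is continuous and strictly increasing on $[1/e,1]$. It equals $0$, $\delta_0$ and $1$ at $c=1/e$, $\lambda^*$ and $1$, respectively. Solving for $c$ on the two branches of $h$ gives the two branches of $\gamma$. Since $\varphi$ lies above its tangent at $\lambda^*$, we also have $h(c)\le\varphi(c)\le c$.

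*Part 2.* Let $t=\max\{c,\lambda^*\}$. Since $1/\rho\le\varphi'(t)\le1$, we have $1\le p\le\rho$. The tangent to $\varphi$ at $t$ is
$$
\ell(\lambda)=h(c)+(\lambda-c)/p .
$$
The inequality $\ell(\lambda)\le\varphi(\lambda)$ gives $\lambda-p\varphi(\lambda)\le c-ph(c)$.

Next, $\ell(1/e)=\varphi(t)-(t-1/e)\varphi'(t)$. As a function of $t$, this vanishes at $\lambda^*$ and has derivative $-(t-1/e)e^{-t}<0$ for $t\ge\lambda^*$. So $\ell(1/e)\le0$, which gives $1/e\le c-ph(c)$.

*Part 3.* On both branches, $h(c)\ge(c-1/e)/\rho$. Part 1 then gives $(1-\delta)(c-1/e)\le\rho\delta(1-c)$, and so
$$
c-1/e\le\delta\big(\rho(1-c)+c-1/e\big)\le\rho(1-1/e)\delta\le2\delta .\qquad∎
$$

### A.2 Proof of Lemma 3.5

The *bin* of a vertex $v$ consists of the active elements with home $v$, together with their labels. Different bins are dependent, because an element has only one home. We use the following form of negative dependence for balls in bins [5].

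**Claim A.1.** For each vertex $v$, let $f_v\ge0$ be a bounded function of the bin and the mode of $v$ that does not decrease when an element is added to the bin. Then $\mathbb E\prod_vf_v\le\prod_v\mathbb Ef_v$.

*Proof.* Replace the elements one at a time by independent copies, one for each vertex. The copy of $u$ for $v$ enters the bin of $v$ with probability $y_{uv}$, with a fresh uniform label. This does not change the distribution of any single bin.

Consider the replacement of $u$, conditionally on all other randomness. Write $f_v=b_v+\Delta_v$, where $b_v\ge0$ is the value without $u$ and $\Delta_v\ge0$. Before the replacement, at most one $\Delta_v$ is nonzero. So the conditional expectation of the product is
$$
\prod_vb_v+\sum_v\mathbb E\Delta_v\prod_{w\ne v}b_w\ \le\ \prod_v(b_v+\mathbb E\Delta_v).
$$
The right side is the conditional expectation after the replacement. After all the replacements, the pairs (bin, mode) are independent across vertices. ∎

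*Part 1.* Put $Y_v=\mathbf 1[v\in\operatorname{Fr}(R)]/s_v$. For $t>0$, the function $e^{-tY_v}$ is monotone as required by Claim A.1. By Lemma 3.1(3) and $s_v\ge\eta$,
$$
\mathbb Ee^{-tY_v}\le1-s_v(1-e^{-t/s_v})\le\exp\Big(-t+\frac{t^2}{2\eta}\Big).
$$
The sum in question has between $d-2$ and $d$ terms, and $\eta d\ge8$. By Markov's inequality and Claim A.1, the probability of the event is at most
$$
\exp\Big(t(1-\eta/2)d-t(d-2)+\frac{dt^2}{2\eta}\Big)\le\exp\Big(-\frac{t\eta d}4+\frac{dt^2}{2\eta}\Big).
$$
At $t=\eta^2/4$, this equals $e^{-\eta^3d/32}\le d^{-3}$.

*Part 2.* Let $X_w$ count the active elements of $\Gamma(v)$ with home $w$, and let $Z_w\le X_w$ count those among them that lie in $O(R)$. By (2), $Z_w$ is monotone as required by Claim A.1. By Lemma 3.1(2) and (3),
$$
\sum_w\mathbb EZ_w\le\operatorname{in}(v)\le d(s_v-\eta).
$$
The variable $X_w$ is a sum of independent Bernoulli variables with mean $m_w=\sum_{u\in\Gamma(v)}y_{uw}\le1$. Therefore
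$$
\mathbb Ee^{X_w}-1\le e^{(e-1)m_w}-1\le5m_w .
$$
For $0\le t\le1$, comparing power series gives $e^{tZ_w}\le1+tZ_w+t^2(e^{X_w}-1)$. Hence
$$
\mathbb Ee^{tZ_w}\le\exp\big(t\,\mathbb EZ_w+5t^2m_w\big).
$$
Finally, $\sum_wm_w=x(\Gamma(v))\le d/\eta$. By Markov's inequality and Claim A.1,
$$
\Pr\Big[\sum_wZ_w>d(s_v-\eta)+\frac{\eta d}4\Big]\le\exp\Big(-\frac{t\eta d}4+\frac{5t^2d}\eta\Big).
$$
At $t=\eta^2/40$, this equals $e^{-\eta^3d/320}\le d^{-3}$. ∎

### A.3 Proof of Lemma 5.1

*Part 1.* The function $\Lambda_\delta$ is continuous, and taking $\lambda=0$ shows that $\Lambda_\delta(p)\ge p\delta$. So its minimum is attained. We have $\Lambda_\delta(0)=1$. Lemma 2.3(2), applied at $\delta=0$, shows that $\sigma-\rho\omega\le1/e$ for all exclusive and shared modes. Hence $\Lambda_\delta(\rho)\le1/e+\rho\delta$.

*Part 2.* Let $K\subseteq\mathbb R^2$ be the convex hull of the points $(\sigma,\ \delta s-\omega)$ over all exclusive and shared modes. It is compact, and we must show that it meets the quadrant $[\beta(\delta),\infty)\times[0,\infty)$.

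If it does not, strict separation gives $a,p\ge0$ such that
$$
a\sigma+p(\delta s-\omega)<a\beta(\delta)
$$
for all these modes. The mode Exclusive$(0)$ shows that $a>0$. Then $\Lambda_\delta(p/a)<\beta(\delta)$, a contradiction.

*Part 3.* Put $\mu=1-1/e$ and $\delta_1=1-e^{-1/e}$, so that $(1-\delta_1)e^{-\mu}=1-\mu$. For Shared$(\lambda)$,
$$
\delta s-\omega=1-\lambda-(1-\delta)e^{-\lambda}.
$$
If $\delta\ge\delta_1$, this is nonnegative at $\lambda=\mu$. Then $\Lambda_\delta(p)\ge\mu$ for all $p$, and so $\beta(\delta)\ge\mu$.

For the converse, take $p=1/\mu$. The function
$$
\lambda+p\big(1-\lambda-(1-\delta_1)e^{-\lambda}\big)
$$
is concave. At $\lambda=\mu$ its derivative is zero and its value is $\mu$. For the exclusive modes,
$$
(\lambda+p\delta_1)e^{-\lambda}\le e^{p\delta_1-1}<0.6<\mu .
$$
Thus $\Lambda_{\delta_1}(p)=\mu$. Every mode has $s\ge1/e$, so for $\delta<\delta_1$,
$$
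\beta(\delta)\le\Lambda_\delta(p)\le\mu-\frac{p(\delta_1-\delta)}e<\mu .\qquad∎
$$
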